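\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\title{A Short Proof of Consistency for Discretely Observed Fractional Iterated Ornstein--Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kalemkerian showed that a discretized Whittle contrast gives a consistent estimator of the $\lambda$ parameters of a FOU$(p)$ process sampled at $n$ equispaced points of $[0,T]$. We give a short, self-contained proof of this theorem. Parseval's identity, applied to the step function through the observations, links the discretized periodogram exactly to the sample auto-covariances, so no comparison with a continuously observed process is needed. The same argument covers every Hurst parameter $H\in(0,1)$, and it asks of the sampling scheme only that $T\to+\infty$ and $T^2\le n$.
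\end{abstract}

AMS: 62M10

\section{Introduction}

A model in continuous time has to be fitted from finitely many observations, and its estimators should be justified in that setting. The FOU$(p)$ processes of \cite{KL} are models of this kind. They arise when the iterated operators of \cite{Arratia} act on a fractional Brownian motion, and for $p=1$ they are the fractional Ornstein--Uhlenbeck processes of \cite{Cheridito}. In \cite{KL} the parameters are estimated in two steps. First, $H$ and $\sigma$ are obtained from quadratic variations, following \cite{Istas} and \cite{Brouste}. Then the vector $\lambda$ is obtained from the weighted Whittle contrast of \cite{Leo}, which uses the whole trajectory on $[0,T]$.

In \cite{K} the contrast is discretized in time and in frequency, and the main result (Theorem 4 there) states that its minimizer is still consistent. The proof compares the discrete contrast with the continuous one through four lemmas, and then appeals to the limit theorems of \cite{KL} for both steps. We know of no other proof. The later work \cite{K22} studies a different, explicit estimator, for a single $\lambda$ and $1/2<H<3/4$.

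Here we find the limit of the discrete contrast directly. Let $\Delta=T/n$. The contrast evaluates the periodogram at $\Delta,2\Delta,\dots,n\Delta$. These are not the usual Fourier frequencies of the sample, but they are Fourier frequencies of the longer interval $[-\pi/\Delta,\pi/\Delta]$. If we turn the sample into a step function on that interval, Parseval's identity reduces the problem to the convergence of the sample auto-covariance at each fixed lag.

The remaining ideas are classical. The passage from sample auto-covariances to uniform convergence of a Whittle contrast, by positivity and approximation of the test functions, follows Hannan \cite{Hannan}; see also \cite{Fox} and \cite{Bardet}, and \cite{Parzen} for spectral averages in continuous time. Step interpolation and padding with zeros are standard in signal processing. Our contribution is to observe that, for this estimator, they handle both discretizations at once. We also prove the required facts about the spectral density and the first step, so no result of \cite{K} or \cite{KL} is assumed.

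Section 2 introduces the model. Section 3 defines the estimators and states the theorem. Section 4 compares the two proofs, Section 5 concludes, and Section 6 contains all the proofs.

\section{Definitions and properties}

\begin{definition}
For $H\in(0,1)$, we write $B_H$ for fractional Brownian motion on $\R$, the continuous centred Gaussian process with $\E(B_H(t)B_H(s))=\frac12(|t|^{2H}+|s|^{2H}-|t-s|^{2H})$.
\end{definition}

For a number $\lambda>0$, the Ornstein--Uhlenbeck operator is
\begin{equation}\label{operator}
\mathcal T_\lambda y(t)=\int_{-\infty}^t e^{-\lambda(t-s)}\,dy(s)
=\lambda\int_0^{+\infty}e^{-\lambda u}\bigl(y(t)-y(t-u)\bigr)\,du,
\end{equation}
the second form being the first one integrated by parts.

\begin{definition}[\cite{KL}]
Fix positive integers $p_1,\dots,p_q$ with sum $p$. Let $\theta=(\lambda,\sigma,H)$, where $\lambda=(\lambda_1,\dots,\lambda_q)$, $0<\lambda_1<\dots<\lambda_q$, $\sigma>0$ and $0<H<1$. The FOU$(p)$ process with parameter $\theta$ is
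$X=\mathcal T_{\lambda_1}^{p_1}\circ\dots\circ\mathcal T_{\lambda_q}^{p_q}(\sigma B_H)$.
\end{definition}

We will use the classical integral behind the spectral representation of $B_H$ (see \cite[Section 7.2]{ST}):
\begin{equation}\label{classical}
c_H\int_\R\frac{1-\cos(tx)}{|x|^{1+2H}}\,dx=\frac{|t|^{2H}}2,
\qquad c_H=\frac{\Gamma(2H+1)\sin(H\pi)}{2\pi}.
\end{equation}
The following formula is due to \cite{KL}. Section 6 includes a derivation valid for all $H$.

\begin{proposition}\label{spectral}
The process $X$ is centred, Gaussian and stationary, and $\E(X_0X_t)=\int_\R e^{itx}f_\theta(x)\,dx$, where
\begin{equation}\label{density}
f_\theta(x)=\sigma^2c_H|x|^{-1-2H}\rho_\lambda(x),\qquad
\rho_\lambda(x)=\prod_{j=1}^q\left(\frac{x^2}{\lambda_j^2+x^2}\right)^{p_j}.
\end{equation}
\end{proposition}

\section{Parameter estimation}

We observe $X_\Delta,X_{2\Delta},\dots,X_{n\Delta}$, where $X$ is a FOU$(p)$ process with true parameter $\theta^0=(\lambda^0,\sigma^0,H^0)$, $T=T_n$ and $\Delta=T/n$. Limits are taken as $n\to+\infty$, and we assume that
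\begin{equation}\label{sampling}
T\to+\infty\qquad\text{and}\qquad T^2\le n.
\end{equation}
In particular, $T\Delta\le1$ and $\Delta^2\le1/n$. The estimators below are those of \cite{K}.

\subsection{Estimation of $H$ and $\sigma$}

Fix a filter of order at least two, that is, a nonzero real vector $a=(a_0,\dots,a_k)$ with $\sum_ja_j=\sum_jja_j=0$. Its dilation $a^2=(a_0,0,a_1,0,\dots,0,a_k)$ is again such a filter. Put
\[
V_{n,a}=\frac1n\sum_{m=1}^{n-k}\Bigl(\sum_{j=0}^ka_jX_{(m+j)\Delta}\Bigr)^2,
\qquad
\kappa_a(H)=-\frac12\sum_{j,l=0}^ka_ja_l|j-l|^{2H},
\]
\[
\widehat H=\frac12\log_2\frac{V_{n,a^2}}{V_{n,a}},\qquad
\widehat\sigma=\left(\frac{V_{n,a}}{\Delta^{2\widehat H}\kappa_a(\widehat H)}\right)^{1/2}.
\]
The sum defining $V_{n,a}$ may also start at $m=0$, as in \cite{K}; the proofs are the same.

\begin{proposition}\label{first}
Under \eqref{sampling}, $(\widehat\sigma,\widehat H)\toP(\sigma^0,H^0)$.
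\end{proposition}

\subsection{Estimation of the $\lambda$ parameters}

Let $\Theta=\Lambda\times[\sigma_1,\sigma_2]\times[h_1,h_2]$, where $\Lambda$ is a compact subset of $\{\lambda:0<\lambda_1<\dots<\lambda_q\}$, $0<\sigma_1<\sigma_2$ and $0<h_1<h_2<1$. Let $w$ be a continuous function on $(0,+\infty)$ such that
\begin{equation}\label{weight}
0<w(x)\le\min\{x^{2p},x^{-3}\}.
\end{equation}
The discretized periodogram and contrast are
\[
I_n(x)=\frac T{2\pi}\Bigl|\frac1n\sum_{j=1}^ne^{ij\Delta x}X_{j\Delta}\Bigr|^2,
\qquad
U_n(\theta)=\frac\Delta{2\pi}\sum_{l=1}^n\left(\log f_\theta(l\Delta)+\frac{I_n(l\Delta)}{f_\theta(l\Delta)}\right)w(l\Delta).
\]

\begin{theorem}\label{main}
Assume \eqref{sampling} and \eqref{weight}, and let $\theta^0\in\Lambda\times(\sigma_1,\sigma_2)\times(h_1,h_2)$. Then every measurable choice of
\[
\widehat\lambda_n\in\arg\min_{\lambda\in\Lambda}U_n(\lambda,\widehat\sigma,\widehat H)
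\]
satisfies $\widehat\lambda_n\toP\lambda^0$. The same holds with $(\sigma^0,H^0)$ in place of $(\widehat\sigma,\widehat H)$.
\end{theorem}

When $\widehat H\notin(0,1)$, an event whose probability tends to zero, $\widehat\sigma$ and $\widehat\lambda_n$ may be given arbitrary values.

\begin{remark}
Theorem \ref{main} contains Theorem 4 and Corollary 1 of \cite{K}. The weights used there are $w(x)=x^{\beta_1}/(1+x^{\beta_2})$ with $\beta_1\ge2p$ and $\beta_2\ge\beta_1+3$, and they satisfy \eqref{weight}. The horizon is $T=n^{1-\alpha}$, under one of the conditions
\begin{itemize}
\item[(A)] $\frac12<H^0<\frac56$ and $\frac34<\alpha<\min\bigl\{\frac1{2(2H^0-1)},1\bigr\}$,
\item[(B)] $H^0<\frac12$ and $\max\bigl\{\frac1{H^0+1},\frac34\bigr\}<\alpha<1$,
\end{itemize}
whereas \eqref{sampling} holds for all $\frac12\le\alpha<1$, whatever the value of $H^0$. Two further hypotheses of \cite{K} are not needed: that $\lambda^0$ is interior to $\Lambda$, and that the continuous contrast has a unique minimizer.
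\end{remark}

\section{Remarks}

\begin{enumerate}
\item The four lemmas of \cite{K} control the dependence of the continuous contrast on $T$, the partial derivatives of its integrand, the distance between the two periodograms and the distance between the two contrasts. Lemma \ref{key} below takes the place of these lemmas and of the consistency theorem for continuous observation.

\item In \cite{K} the errors $|\widehat\sigma-\sigma^0|$ and $|\widehat H-H^0|$ are multiplied by $T^3$, so their rates matter. Here $U_n$ converges uniformly in all the parameters, and any consistent estimator of $(\sigma^0,H^0)$ can serve as the first step.

\item Lemma \ref{key} uses only that $X$ is a centred stationary Gaussian process with a spectral density. Hence the long memory case $p=1$, $H^0>1/2$ needs no separate treatment.

\item We use that $w/f_\theta$ vanishes at $0$ and at $+\infty$, but not that it is integrable. Integrability is invoked in the proof of Lemma 1 of \cite{K}. It fails when $\beta_2=\beta_1+3$ and $H\ge1/2$, because $w/f_\theta$ is then of order $x^{2H-2}$ at infinity. The proof below covers this case as well.
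\end{enumerate}

\section{Conclusions}

The consistency of the discretized Whittle estimator for FOU$(p)$ processes follows from Parseval's identity and a law of large numbers for the sample auto-covariance. One argument treats all $H\in(0,1)$ and all horizons $T\to+\infty$ with $T\le\sqrt n$. It does not give the asymptotic distribution of $\widehat\lambda_n$, a question left open in \cite{K}.

\section{Proofs}

Write $f=f_{\theta^0}$ and $\gamma(t)=\E(X_0X_t)$. Since $f$ is integrable, $\gamma$ is continuous and tends to zero at infinity. The letter $C$ denotes constants independent of $n$. We will use Isserlis' formula for centred jointly Gaussian variables,
\begin{equation}\label{isserlis}
\operatorname{Cov}(\xi_1\xi_2,\xi_3\xi_4)=\E(\xi_1\xi_3)\E(\xi_2\xi_4)+\E(\xi_1\xi_4)\E(\xi_2\xi_3).
\end{equation}

Let $\mathcal C_0$ be the space of continuous functions on $(0,+\infty)$ that tend to zero at both ends, with the supremum norm. We extend its elements by zero to $\R$. Define the positive measures
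\[
\mu_n=\Delta\sum_{l=1}^nI_n(l\Delta)\,\delta_{l\Delta},\qquad \mu(dx)=f(x)\,dx,
\]
and write $\mu(g)$ for $\int g\,d\mu$.

\begin{lemma}\label{key}
Under \eqref{sampling}, $\E\sup_{g\in G}|\mu_n(g)-\mu(g)|\to0$ for every compact set $G\subset\mathcal C_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{key}]
\emph{Step 1: an exact identity.}
Put $Y_s=X_{\Delta\lceil s/\Delta\rceil}$ for $0<s\le T$, and $Y_s=0$ otherwise. Integrating over each step gives
\[
\frac1{2\pi T}\Bigl|\int_\R e^{isx}Y_s\,ds\Bigr|^2=S(\Delta x)I_n(x),
\qquad S(y)=\left(\frac{\sin(y/2)}{y/2}\right)^2,\quad S(0)=1.
\]
Define
\[
\nu_n=\Delta\sum_{l\in\Z}S(l\Delta^2)I_n(l\Delta)\,\delta_{l\Delta},
\qquad \gamma_n(t)=\int_\R e^{itx}\,\nu_n(dx).
\]
The functions $s\mapsto\sqrt{\Delta/(2\pi)}\,e^{il\Delta s}$, $l\in\Z$, are an orthonormal basis of $L^2[-\pi/\Delta,\pi/\Delta]$. For $|t|\le T$, both $Y$ and $Y_{\cdot+t}$ vanish outside this interval, because $2T\le\pi/\Delta$. Parseval's identity for these two functions reads
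\begin{equation}\label{parseval}
\gamma_n(t)=\frac1T\int_0^TY_sY_{s+t}\,ds,\qquad |t|\le T.
\end{equation}
The case $t=0$ shows that $\nu_n$ is finite and that $\E\nu_n(\R)=\gamma(0)$. Hence $\E|\gamma_n(t)|\le\gamma(0)$ for all $t\in\R$.

\emph{Step 2: a fixed lag.}
Fix $t$. For large $n$, \eqref{parseval} gives $\gamma_n(t)=\int_0^1W_n(u)\,du$, where $W_n(u)=Y_{Tu}Y_{Tu+t}$. For each $u\in(0,1)$, the times $Tu$ and $Tu+t$ eventually lie in $(0,T]$, so
\[
\E W_n(u)=\gamma(t+O(\Delta))\to\gamma(t).
\]
For $u\ne v$ in $(0,1)$ we have $\operatorname{Cov}(W_n(u),W_n(v))\to0$, since each factor in \eqref{isserlis} is eventually of the form $\gamma(T(u-v)+O(1))$. These means and covariances are bounded in absolute value by $\gamma(0)$ and $2\gamma(0)^2$. Integrating them, we get $\E\gamma_n(t)\to\gamma(t)$ and $\operatorname{Var}\gamma_n(t)\to0$. Thus $\E|\gamma_n(t)-\gamma(t)|\to0$.

\emph{Step 3: test functions.}
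Let $g$ be smooth with compact support in $(0,+\infty)$. Then $g(x)=\int_\R\check g(t)e^{itx}dt$ with $\check g$ integrable, and by dominated convergence
\[
\E|\nu_n(g)-\mu(g)|\le\int_\R|\check g(t)|\;\E|\gamma_n(t)-\gamma(t)|\,dt\to0.
\]
The density of $\mu_n$ with respect to $\nu_n$ is $1/S(\Delta x)$ on $(0,T]$ and zero elsewhere. It tends to $1$ uniformly on the support of $g$, and it is at most $2$ because $\Delta T\le1$. As $\E\nu_n(\R)=\gamma(0)$, it follows that
\[
\E|\mu_n(g)-\mu(g)|\to0\qquad\text{and}\qquad\E\mu_n(\R)\le2\gamma(0).
\]
Such functions $g$ are dense in $\mathcal C_0$. Given $\varepsilon>0$, choose finitely many of them, $g_1,\dots,g_N$, so that every element of $G$ is within $\varepsilon$ of some $g_j$. Then
\[
\E\sup_{g\in G}|\mu_n(g)-\mu(g)|\le\sum_{j=1}^N\E|\mu_n(g_j)-\mu(g_j)|+3\gamma(0)\varepsilon.
\]
Let $n\to+\infty$ and then $\varepsilon\to0$.
\end{proof}

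\begin{proof}[Proof of Theorem \ref{main}]
Put $g_\theta=w/f_\theta$ and $L_\theta=w\log f_\theta$, so that
\begin{equation}\label{split}
2\pi U_n(\theta)=\int_0^TL_\theta\bigl(\Delta\lceil x/\Delta\rceil\bigr)\,dx+\mu_n(g_\theta).
\end{equation}
Both functions are jointly continuous on $\Theta\times(0,+\infty)$. By \eqref{density}, $f_\theta(x)$ lies between two positive multiples of $x^{-1-2H}\min\{1,x^{2p}\}$, uniformly on $\Theta$. So \eqref{weight} gives, uniformly on $\Theta$,
\[
0<g_\theta(x)\le C\min\{x,x^{2h_2-2}\},\qquad |L_\theta(x)|\le C(1+x)^{-2}.
\]
By the first bound, $\theta\mapsto g_\theta$ is continuous from $\Theta$ to $\mathcal C_0$. Its image is therefore compact, and Lemma \ref{key} applies to the last term of \eqref{split}. For the other term,
\[
\sup_{\theta\in\Theta}\bigl|\mathbf 1_{\{x\le T\}}L_\theta(\Delta\lceil x/\Delta\rceil)-L_\theta(x)\bigr|
\]
tends to zero for each $x>0$ and is at most $2C(1+x)^{-2}$, so its integral tends to zero. Hence
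\begin{equation}\label{uniform}
\sup_{\theta\in\Theta}|U_n(\theta)-U(\theta)|\toP0,\qquad
U(\theta)=\frac1{2\pi}\int_0^{+\infty}\bigl(L_\theta+g_\theta f\bigr)\,dx.
\end{equation}
The same two bounds show that $U$ is continuous on $\Theta$.

Next, let $R_\lambda(x)=\prod_j\bigl((\lambda_j^2+x^2)/((\lambda_j^0)^2+x^2)\bigr)^{p_j}$. Then
\[
K(\lambda):=U(\lambda,\sigma^0,H^0)-U(\theta^0)
=\frac1{2\pi}\int_0^{+\infty}\bigl(R_\lambda-1-\log R_\lambda\bigr)\,w\,dx\ge0.
\]
Equality forces $R_\lambda\equiv1$. The numerator and denominator of $R_\lambda$ then have the same roots, and $\lambda=\lambda^0$ because the coordinates are positive and increasing.

By Proposition \ref{first}, $(\widehat\sigma,\widehat H)\in[\sigma_1,\sigma_2]\times[h_1,h_2]$ with probability tending to one. On that event, the inequality $U_n(\widehat\lambda_n,\widehat\sigma,\widehat H)\le U_n(\lambda^0,\widehat\sigma,\widehat H)$ yields
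\[
K(\widehat\lambda_n)\le2\sup_{\lambda\in\Lambda}\bigl|U_n(\lambda,\widehat\sigma,\widehat H)-U(\lambda,\sigma^0,H^0)\bigr|.
\]
The right side tends to zero in probability, by \eqref{uniform}, Proposition \ref{first} and the uniform continuity of $U$. For each $\varepsilon>0$, the continuous function $K$ is bounded away from zero on the compact set $\{\lambda\in\Lambda:|\lambda-\lambda^0|\ge\varepsilon\}$. Therefore $\widehat\lambda_n\toP\lambda^0$. The argument is unchanged if $(\sigma^0,H^0)$ replaces $(\widehat\sigma,\widehat H)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{spectral}]
By \eqref{classical}, the map $\sigma B_H(t)\mapsto e^{itx}-1$ extends to a linear isometry from the closed span of $B_H$ in $L^2(\Omega)$ into $L^2(\R,\sigma^2c_H|x|^{-1-2H}dx)$. The last integral in \eqref{operator} converges absolutely in $L^2(\Omega)$ at each iteration, so it commutes with this isometry. Acting in the variable $t$, the operator $\mathcal T_{\lambda_j}$ annihilates constants and multiplies $e^{itx}$ by $ix/(\lambda_j+ix)$. Thus $X_t$ belongs to the Gaussian span of $B_H$, and its image is $e^{itx}\prod_j(ix/(\lambda_j+ix))^{p_j}$. Taking inner products gives $\E(X_sX_t)=\int_\R e^{i(t-s)x}f_\theta(x)\,dx$.
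\end{proof}

\begin{proof}[Proof of Proposition \ref{first}]
We drop the superscript from the true parameters. The sequence $Z_m=\Delta^{-H}\sum_ja_jX_{(m+j)\Delta}$ is centred, Gaussian and stationary. By \eqref{density} and the substitution $y=\Delta x$, its auto-covariance is
\[
r_n(m)=\int_\R e^{imy}\varphi(y)\rho_\lambda(y/\Delta)\,dy,\qquad
\varphi(y)=\sigma^2c_H\frac{|A(y)|^2}{|y|^{1+2H}},\qquad A(y)=\sum_ja_je^{ijy}.
\]
The conditions on the filter give $|A(y)|\le C\min\{1,y^2\}$. Hence $\varphi(y)\le C(1+|y|)^{-1-2H}$, and $\varphi(y)/y^2$ is integrable.

Since $|A(y)|^2=-\sum_{j,l}a_ja_l\bigl(1-\cos((j-l)y)\bigr)$, formula \eqref{classical} gives $\int_\R\varphi=\sigma^2\kappa_a(H)$. In particular, $\kappa_a(H)>0$. Moreover $0\le1-\rho_\lambda(x)\le\sum_jp_j\lambda_j^2/x^2$, so
\[
r_n(0)=\sigma^2\kappa_a(H)+O(\Delta^2).
\]

Next, $r_n(m)=\int_{-\pi}^\pi e^{imy}\psi_n(y)\,dy$, where $\psi_n$ is the $2\pi$-periodization of $\varphi(y)\rho_\lambda(y/\Delta)$. We have $0\le\psi_n(y)\le\sum_{l\in\Z}\varphi(y+2\pi l)\le C$. By \eqref{isserlis} and Parseval's identity,
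\[
\operatorname{Var}\Bigl(\frac1n\sum_{m=1}^{n-k}Z_m^2\Bigr)\le\frac2n\sum_{m\in\Z}r_n(m)^2
=\frac{4\pi}n\int_{-\pi}^\pi\psi_n(y)^2\,dy\le\frac Cn.
\]
As $\Delta^2\le1/n$, the last two displays give
\[
\Delta^{-2H}V_{n,a}=\sigma^2\kappa_a(H)+O_P(n^{-1/2}).
\]
The same holds for $a^2$, and $\kappa_{a^2}(H)=2^{2H}\kappa_a(H)$. Taking the quotient, we obtain $\widehat H=H+O_P(n^{-1/2})$. For large $n$ we have $|\log\Delta|\le\log n$, so $\Delta^{2(H-\widehat H)}\toP1$, and
\[
\widehat\sigma^2=\Delta^{2(H-\widehat H)}\,\frac{\Delta^{-2H}V_{n,a}}{\kappa_a(\widehat H)}\toP\sigma^2.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arratia} Arratia, A., Caba\~na, A. \& Caba\~na, E., A construction of continuous-time ARMA models by iterations of Ornstein--Uhlenbeck processes. \emph{SORT} 40(2), 267--302 (2016).

\bibitem{Bardet} Bardet, J.-M., Doukhan, P. \& Le\'on, J. R., Uniform limit theorems for the integrated periodogram of weakly dependent time series and their applications to Whittle's estimate. \emph{J. Time Ser. Anal.} 29, 906--945 (2008).

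\bibitem{Brouste} Brouste, A. \& Iacus, S. M., Parameter estimation for the discretely observed fractional Ornstein--Uhlenbeck process and the Yuima R package. \emph{Comput. Stat.} 28, 1529--1547 (2013).

\bibitem{Cheridito} Cheridito, P., Kawaguchi, H. \& Maejima, M., Fractional Ornstein--Uhlenbeck processes. \emph{Electron. J. Probab.} 8(3), 1--14 (2003).

\bibitem{Fox} Fox, R. \& Taqqu, M. S., Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. \emph{Ann. Statist.} 14, 517--532 (1986).

\bibitem{Hannan} Hannan, E. J., The asymptotic theory of linear time-series models. \emph{J. Appl. Probab.} 10, 130--145 (1973).

\bibitem{Istas} Istas, J. \& Lang, G., Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 407--436 (1997).

\bibitem{K} Kalemkerian, J., Modelling and parameter estimation for discretely observed fractional iterated Ornstein--Uhlenbeck processes. arXiv:2004.10369 (2020).

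\bibitem{K22} Kalemkerian, J., Parameter estimation for the FOU$(p)$ process with the same lambda. arXiv:2202.00642 (2022).

\bibitem{KL} Kalemkerian, J. \& Le\'on, J. R., Fractional iterated Ornstein--Uhlenbeck processes. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 16, 1105--1128 (2019).

\bibitem{Leo} Leonenko, N. N. \& Sakhno, L. M., On the Whittle estimators for some classes of continuous-parameter random processes and fields. \emph{Statist. Probab. Lett.} 76, 781--795 (2006).

\bibitem{Parzen} Parzen, E., On consistent estimates of the spectrum of a stationary time series. \emph{Ann. Math. Statist.} 28, 329--348 (1957).

\bibitem{ST} Samorodnitsky, G. \& Taqqu, M. S., \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall (1994).

\end{thebibliography}

\end{document}
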